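\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{First escape laws for directed networks of bistable oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks of noisy bistable oscillators are used to model the onset of seizures, and a central question is how the time to escape from the steady state depends on the network. For directed coupling there is in general no potential from which to read off the answer. This paper considers $N$ identical nodes of Bautin type, coupled diffusively on an arbitrary directed graph with non-negative weights, with an escape threshold no higher than the inflection point of the radial drift. We prove that, for every noise amplitude $\alpha$ and every coupling strength, the first escape is stochastically no earlier than for $N$ uncoupled nodes. We then show that the quasipotential barrier for the first escape is determined by a linear quantity, the largest resting variance $\sigma^2$ of a node relative to that of an isolated node. The barrier lies between two explicit multiples of $1/\sigma^2$, and both constants are optimal. The escape rate obeys an Arrhenius law with this barrier, uniformly over all networks and coupling strengths, provided $\sigma^2\alpha^2\log(2N)$ is small. For a fixed network the barrier is greatest in the strong coupling limit, where we find it exactly in terms of the graph.
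\end{abstract}

\section{Introduction}

A widely used model of epileptic seizures treats each brain region as a noisy system with a quiescent steady state and an active oscillatory state. A seizure begins when noise drives regions out of the quiescent state, so the escape rate of the network stands for the frequency of seizures. Benjamin et al.~\cite{benj12} used such a model to ask how network structure determines this rate. For graphs with two to four nodes they observed that the strongly coupled escape time depends on a subgraph, the first transitive component.

Creaser, Tsaneva-Atanasova and Ashwin~\cite{cta18} examined the {\em sequential escapes} of the same model, building on~\cite{act17}. For two bidirectionally coupled nodes they found that coupling delays the first escape and shortens the wait for the second, and they explained the scalings using Eyring--Kramers laws. These have the form
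$$
T\simeq K\,\mathrm{e}^{2H/\alpha^2},
$$
where $\alpha$ is the noise amplitude and $H$ is the height of a barrier in a potential. Even two unidirectionally coupled nodes have no potential, and non-potential networks were left in \cite{cta18} as an open problem.

Without a potential, $H$ is defined by the minimum action problem of Freidlin and Wentzell~\cite{fw}. A prefactor $K$ for irreversible diffusions was predicted in~\cite{br16}, and has recently been proved by Nectoux~\cite{nec26} for drifts with a given smooth double-well quasipotential. These results concern one system at a time and do not say how $H$ depends on a network. Quasipotentials have been computed numerically for chains of two and three scalar nodes~\cite{act22}. For large networks there are rigorous results for symmetric rings~\cite{bbm10,bfg07}, which are potential systems. Ishii and Kori~\cite{ik24,ik26} have derived approximate one-dimensional descriptions of globally coupled and annealed networks.

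In this paper we obtain laws for the first escape that hold for every directed network. Section~\ref{sec:model} describes the setting. The nodes are identical, the coupling is diffusive with non-negative weights, and the threshold satisfies $\xi\le\sqrt{3/5}$, which includes the value $\xi=0.5$ used in~\cite{cta18}. Below this level the radial drift is convex, and convexity takes the place of a potential in our arguments.

In Section~\ref{sec:compare} we show that coupling never hastens the first escape $\tau^1$. If $S(t)$ is the probability that an isolated node has not escaped by time $t$, then
$$
\bP(\tau^1>t)\ge S(t)^N
$$
for every network of $N$ nodes, every coupling strength and every noise amplitude. No limit is taken. The inequality resembles that of \v{S}id\'ak~\cite{sidak} for Gaussian vectors, although the process here is not Gaussian.

Section~\ref{sec:barrier} quantifies the delay. Let $\sigma^2$ be the largest stationary variance of a node in the linearised network, relative to that of an isolated node. It is found by solving one Lyapunov equation. We prove that
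\begin{equation}
\frac{\Delta}{\sigma^2}\le H\le\frac{\nu\xi^2}{2\sigma^2},
\label{eq:intro}
\end{equation}
where $\Delta$ is the barrier and $\nu$ the linear decay rate of a single node. Neither constant can be improved. If the threshold is at the unstable cycle and $\nu\le 3/4$, the two sides differ by a factor of at most $9/4$, whatever the network and coupling strength.

In Section~\ref{sec:rate} we show that the escape rate is $\exp(-(2+o(1))H/\alpha^2)$, uniformly over all networks and coupling strengths, as $\sigma^2\alpha^2\log(2N)\to0$. Here the rate means $\bP(\tau^1\le t)/t$ for times $t$ between a constant and just below the Arrhenius scale. The result applies to large networks at a fixed noise amplitude. It also bounds the mean escape time from below, with a matching uniform upper bound if the threshold is inside the unstable cycle.

Section~\ref{sec:strong} gives the exact exponent of the mean escape times of a fixed network in the limit of low noise and then strong coupling, and so explains the role of the first transitive component. Finally, Section~\ref{sec:discuss} discusses what remains open.

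\section{Escape times for coupled bistable nodes}
\label{sec:model}

By a {\em network} we mean a matrix of weights $A_{ji}\ge0$, where $A_{ji}$ is the weight of the edge from node $j$ to node $i$ and $A_{ii}=0$. As in \cite{benj12,cta18} we consider
\begin{equation}
\dd z_i=\Big[f(z_i)+\beta\sum_{j}A_{ji}(z_j-z_i)\Big]\dd t+\alpha\,\dd W_i,\qquad z_i(0)=0,
\label{eq:net}
\end{equation}
for $i=1,\dots,N$, with $\beta\ge0$, $\alpha>0$ and
$$
f(z)=(-\nu+\imath\omega)z+2z|z|^2-z|z|^4 .
$$
The real and imaginary parts of the $W_i$ are independent standard Wiener processes. Passing to a rotating frame leaves the amplitudes unchanged, so we set $\omega=0$. Node $i$ escapes at the first time that $|z_i|\ge\xi$. We write $\tau^k$ for the time of the $k$th escape and $T_N^{k|0}=\bE(\tau^k)$.

The noise-free amplitude of a single node obeys $\dot R=-V'(R)$, where
$$
V(R)=\frac{\nu R^2}{2}-\frac{R^4}{2}+\frac{R^6}{6},
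$$
and the unstable cycle has radius $R_c=\sqrt{1-\sqrt{1-\nu}}$. {\em Throughout the paper we assume}
\begin{equation}
0<\nu<1,\qquad 0<\xi\le\sqrt{3/5}.
\label{eq:assume}
\end{equation}
In the regime $\nu<3/4$ considered in \cite{cta18} we have $R_c^2<1/2$, so \eqref{eq:assume} allows thresholds beyond the unstable cycle. We put $\xi_*=\min(\xi,R_c)$ and $\Delta=V(\xi_*)$.

Moduli, inequalities and scalar functions are applied to vectors componentwise, and $\one=(1,\dots,1)^\top$. We use the norms
$$
\|z\|=\max_i|z_i|,\qquad \|z\|_{[0,T]}=\sup_{0\le t\le T}\|z(t)\|,\qquad \|u\|_2^2=\int\sum_i|u_i(t)|^2\,\dd t .
$$

\subsection{The resting variance}

Define the Laplacian by $(Lz)_i=\sum_jA_{ji}(z_i-z_j)$. The stochastic matrices $P_t=\mathrm{e}^{-tL}$ describe a random walk that runs against the edges. The linearisation of \eqref{eq:net} at the origin has propagator $G_t=\mathrm{e}^{-\nu t}P_{\beta t}$. Let
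$$
C=2\nu\int_0^\infty G_tG_t^\top\,\dd t,\qquad \sigma^2=\max_iC_{ii}.
$$
Equivalently, $C$ solves $(\nu I+\beta L)C+C(\nu I+\beta L)^\top=2\nu I$. It is the stationary covariance of the linearised network, normalised so that $C=I$ when $\beta=0$. The rows of $P_t$ are probability vectors and $C$ is positive semidefinite, so
\begin{equation}
1/N\le\sigma^2\le1,\qquad 0\le C_{ij}\le\sigma^2 .
\label{eq:C}
\end{equation}
Writing $(G*u)(t)=\int_0^tG_{t-s}u(s)\,\dd s$, the Cauchy--Schwarz inequality gives
\begin{equation}
\|(G*u)(t)\|\le\sigma\|u\|_2/\sqrt{2\nu}.
\label{eq:CS}
\end{equation}

A {\em root component} is a strongly connected component that receives no edge from outside. The union of these is the first transitive component of \cite{benj12}. They are the closed classes of the random walk. Hence each supports a unique probability vector $\pi$ with $\pi^\top L=0$, and every stationary probability vector is a mixture of these. We set
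$$
\sigma_\infty^2=\max_\pi\sum_i\pi_i^2 ,
$$
where by convexity the maximum may be taken either over root components or over all stationary probability vectors.

\begin{prop}
\label{prop:sigma}
For every network, $\sigma$ is a non-increasing function of $\beta$. It equals $1$ at $\beta=0$ and tends to $\sigma_\infty$ as $\beta\to\infty$.
\end{prop}

\begin{proof}
Let $c_i(t)=\sum_jP_t(i,j)^2$. Then $C_{ii}=\bE\,c_i(\beta\Theta)$, where $\Theta$ is exponential with rate $2\nu$. By convexity $c_i(s+t)\le\sum_jP_s(i,j)c_j(t)$. For $\beta'>\beta$, let $U$ be independent of $\Theta$, equal to $0$ with probability $\beta/\beta'$ and otherwise distributed as $\beta'\Theta$. Laplace transforms show that $U+\beta\Theta$ has the law of $\beta'\Theta$. Thus $\bE\,c_i(\beta'\Theta)\le\max_j\bE\,c_j(\beta\Theta)$. As $t\to\infty$ each row of $P_t$ tends to a stationary vector, and the vector of each root component occurs. This gives the limit.
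\end{proof}

\subsection{Monotonicity and convexity}

Let $n(R)=2R^3-R^5$ for $0\le R\le\sqrt{3/5}$, continued along its tangent line for larger $R$. This function is non-negative, increasing and convex, with slope at most $9/5$. Its extension $n(z)=n(|z|)z/|z|$ to $\bC$ has the same Lipschitz constant. On $[0,\xi]$ we also use $g(R)=n(R)/R=2R^2-R^4$. Both $g(R)$ and $g(R)/R$ are increasing there, and $g(R)<\nu$ for $R<R_c$.

For a continuous path $\zeta$ in $\bC^N$, let $X[\zeta]$ be the unique solution of
$$
X=\zeta+G*n(X).
$$
Put $Y(t)=\int_0^tG_{t-s}\,\dd W(s)$. Up to its first escape, the network started from $z_0$ equals $X[Gz_0+\alpha Y]$. Until Section~\ref{sec:strong} we are concerned only with $\tau^1$, so we work with this globally Lipschitz system.

\begin{lem}
\label{lem:X}
\begin{enumerate}
\item[(a)] $\|X[\zeta]-X[\zeta']\|_{[0,T]}\le\mathrm{e}^{2T}\|\zeta-\zeta'\|_{[0,T]}$.
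\item[(b)] If $|\zeta|\le\zeta'$ then $|X[\zeta]|\le X[\zeta']$ and $\zeta'\le X[\zeta']$.
\item[(c)] $X$ is convex on non-negative paths. In particular $X[\theta\zeta]\le\theta X[\zeta]$ for $\zeta\ge0$ and $0\le\theta\le1$.
\item[(d)] If $\|z_0\|\le r\le\xi$ and $r<R_c$, then $\|X[Gz_0](t)\|\le r\,\mathrm{e}^{-(\nu-g(r))t}$.
\end{enumerate}
\end{lem}

\begin{proof}
The matrices $G_t$ are non-negative with row sums $\mathrm{e}^{-\nu t}$. Part (a) is then Gronwall's inequality. Parts (b) and (c) hold for each Picard iterate by induction, since $n$ is non-negative, increasing and convex. For (d), use (b) to compare with $X[rG\one]=y\one$, where $\dot y=-(\nu-g(y))y$ and $y(0)=r$.
\end{proof}

\section{Coupled and uncoupled escapes at arbitrary noise}
\label{sec:compare}

Let $S(t)$ denote $\bP(\tau^1>t)$ for a single node with the same $\nu$, $\xi$ and $\alpha$.

\begin{thm}
\label{thm:compare}
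Assume \eqref{eq:assume}. For every network and all $\beta\ge0$, $\alpha>0$ and $t>0$,
$$
\bP(\tau^1>t)\ge S(t)^N ,
$$
with equality when $\beta=0$. In particular the uncoupled network minimises $T_N^{1|0}$.
\end{thm}

The proof bounds the survival probability from below by a product of log-concave functions, one for each node. Coupling redistributes the factors among the nodes but preserves their geometric mean. We use Pr\'ekopa's theorem that a convolution of log-concave functions is log-concave~\cite{prekopa}. Its use along a time discretisation goes back to Brascamp and Lieb~\cite{bl76}.

\begin{proof}
Fix $0<b<\xi$. Let $h=t/m$, with $m$ so large that $h\nu<1$ and $D=I-h\beta L$ is a stochastic matrix. Put $\phi(z)=(1-h\nu)z+hn(z)$. Then $|\phi(z)|=\phi(|z|)$, and $\phi$ is increasing and convex on $[0,\infty)$. Consider the chain
\begin{equation}
Z^{l+1}=\phi(DZ^l)+\alpha\big[W((l+1)h)-W(lh)\big],
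\label{eq:chain}
\end{equation}
and let $F_l(z)$ be the probability, given $Z^0=z$, that $\|Z^1\|,\dots,\|Z^l\|\le b$.

Let $\mathcal K$ be the set of positive, non-increasing, log-concave functions on $[0,\infty)$. It is closed under products and non-negative powers. Define
$$
(Q\psi)(R)=\bE\big[(\psi\,1_{[0,b]})\big(|\phi(R)+\alpha W_1(h)|\big)\big].
$$
For a single node, rotational symmetry gives $F_l(z)=(Q^l1)(|z|)$.

The operator $Q$ preserves $\mathcal K$. Indeed, for $\psi\in\mathcal K$ the function $z\mapsto(\psi 1_{[0,b]})(|z|)$ is radial and log-concave on $\bC$. Its convolution with the Gaussian density is positive, radial and log-concave, and hence non-increasing in the radius. Composing an element of $\mathcal K$ with the increasing convex function $\phi$ gives an element of $\mathcal K$.

We claim that for each $l$ there are $\psi_1,\dots,\psi_N\in\mathcal K$ with
\begin{equation}
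F_l(z)\ge\prod_i\psi_i(|z_i|)\qquad\mbox{and}\qquad\prod_i\psi_i(R)\ge(Q^l1)(R)^N
\label{eq:claim}
\end{equation}
for all $z\in\bC^N$ and $R\ge0$. For $l=0$ take $\psi_i=1$. Suppose \eqref{eq:claim} holds for $l$. Using in turn the independence of the noise at different nodes, monotonicity and log-concavity, we have
$$
F_{l+1}(z)\ge\prod_i(Q\psi_i)\big(|(Dz)_i|\big)\ge\prod_i(Q\psi_i)\Big(\sum_jD_{ij}|z_j|\Big)\ge\prod_j\widetilde\psi_j(|z_j|),
$$
where $\widetilde\psi_j=\prod_i(Q\psi_i)^{D_{ij}}\in\mathcal K$. The rows of $D$ sum to one, so H\"older's inequality gives
$$
\prod_j\widetilde\psi_j=\prod_iQ\psi_i\ge\Big(Q\Big[\prod_i\psi_i^{1/N}\Big]\Big)^N\ge(Q^{l+1}1)^N .
$$
This proves the claim, and so $F_m(0)\ge(Q^m1)(0)^N$.

Now $\phi(Dz)=z+h[-\nu z-\beta Lz+n(z)]+O(h^2\|z\|)$. The drift is Lipschitz and the noise is additive, so by Gronwall's inequality $\max_{l\le m}\|Z^l\|$ converges almost surely to $M=\|z\|_{[0,t]}$ as $m\to\infty$. Writing $M_1$ for the same maximum for one node, we obtain $\bP(M\le b)\ge\bP(M_1<b)^N$. The result follows on letting $b$ increase to $\xi$.
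\end{proof}

The induction uses only that the mean of $Z_i^{l+1}$, given $Z^l$, has modulus at most $\phi(\sum_jD_{ij}|Z_j^l|)$. Inserting phase factors in \eqref{eq:chain} preserves this. Theorem~\ref{thm:compare} therefore remains true if each node has its own Lipschitz amplitude-dependent frequency $\omega_i(|z_i|)$, and if the coupling terms $A_{ji}(\mathrm{e}^{\imath\vartheta_{ji}}z_j-z_i)$ carry arbitrary phase lags.

\section{Escape barriers for directed networks}
\label{sec:barrier}

Replacing the noise in \eqref{eq:net} by a control $u(t)\,\dd t$ gives the path $X[G*u]$. We call $\frac14\|u\|_2^2$ the {\em cost} of $u$, and define
$$
H_T=\inf\big\{\tfrac14\|u\|_2^2~:~\|X[G*u]\|_{[0,T]}\ge\xi\big\},\qquad H=\inf_{T>0}H_T .
$$
Thus $2H$ is the minimum of the Freidlin--Wentzell quasipotential on $\{\|z\|=\xi\}$. By Lemma~\ref{lem:X}(b) we may replace $u$ by $|u|$. The restriction to equal phases, made for two nodes in \cite{cta18}, therefore gives the correct barrier $H$ for every network.

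\begin{thm}
\label{thm:barrier}
Assume \eqref{eq:assume}. For every network and every $\beta\ge0$,
\begin{equation}
\frac{\Delta}{\sigma^2}\le H\le\min\left\{\frac{\nu\xi^2}{2\sigma^2},\ \frac{\Delta}{\sigma_\infty^2}\right\}.
\label{eq:barrier}
\end{equation}
Over all networks and coupling strengths, the infimum of $\sigma^2H$ is $\Delta$ and the supremum is $\nu\xi^2/2$.
\end{thm}

For $\xi=R_c$ the ratio of these two constants is $3(2-R_c^2)/(3-2R_c^2)$, which lies between $2$ and $9/4$ when $\nu\le3/4$.

The main step is to show that one control on a single node can dominate the linear response of the network at all nodes and all times at once, for a fraction $\sigma^2$ of the cost. The proof uses the duality between majorants of least norm and measures of least energy, familiar for Gaussian processes~\cite{ams14}.

\begin{lem}
\label{lem:dom}
Let $u\ge0$ be a control on $[0,T]$. There is a real function $v\in L^2(\mathbb R)$ with $\|v\|_2\le\sigma\|u\|_2$ such that
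$$
(G*u)_i(t)\le w(t):=\int_{-\infty}^t\mathrm{e}^{-\nu(t-s)}v(s)\,\dd s\qquad\mbox{for all $i$ and all }t\in[0,T].
$$
\end{lem}

\begin{proof}
Let $e_t(s)=\mathrm{e}^{-\nu(t-s)}1_{\{s\le t\}}$, so that $w(t)=\langle v,e_t\rangle$ and $\langle e_t,e_{t'}\rangle=\mathrm{e}^{-\nu|t-t'|}/(2\nu)$. Let $B$ be the closed ball of radius $\sigma\|u\|_2$ in $L^2(\mathbb R)$. Since $B$ is weakly compact, it suffices to satisfy the constraints at finitely many points $(i_a,t_a)$.

For any weights $\mu_a\ge0$, the Cauchy--Schwarz inequality gives
$$
\sum_a\mu_a(G*u)_{i_a}(t_a)\le\|u\|_2\Big(\sum_{a,b}\mu_a\mu_bK_{ab}\Big)^{1/2},
$$
where $K$ is symmetric and, for $t_a\ge t_b$,
$$
K_{ab}=\int_0^{t_b}\big(G_{t_a-s}G_{t_b-s}^\top\big)_{i_ai_b}\dd s\le\frac{(G_{t_a-t_b}C)_{i_ai_b}}{2\nu}\le\sigma^2\langle e_{t_a},e_{t_b}\rangle .
$$
The last step uses \eqref{eq:C} and the row sums of $G$. Hence
\begin{equation}
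\sum_a\mu_a(G*u)_{i_a}(t_a)\le\sigma\|u\|_2\Big\|\sum_a\mu_ae_{t_a}\Big\|_2=\max_{v\in B}\sum_a\mu_a\langle v,e_{t_a}\rangle .
\label{eq:dual}
\end{equation}
The vectors $\big(\langle v,e_{t_a}\rangle-(G*u)_{i_a}(t_a)\big)_a$ with $v\in B$ form a compact convex set. If this set missed the non-negative orthant, a separating hyperplane would provide weights $\mu_a\ge0$ that violate \eqref{eq:dual}.
\end{proof}

We also need two facts about the scalar equation $\dot y=-V'(y)+v$. The first is
\begin{equation}
\frac{\dd}{\dd t}V(y)=-V'(y)^2+V'(y)v\le\frac{v^2}{4}.
\label{eq:lyap}
\end{equation}
For the second, let $\epsilon>0$ and take $v=2V'(y)_++\epsilon$, so that $\dot y=|V'(y)|+\epsilon\ge v/2$. This carries any point of $[0,b]$ to $b$ in time at most $b/\epsilon$, with
\begin{equation}
\tfrac14\|v\|_2^2\le\tfrac12\int v\,\dd y\le\int_0^bV'(y)_+\,\dd y+\frac{\epsilon b}{2}.
\label{eq:climb}
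\end{equation}
For $b=\xi$ the last integral equals $\Delta$.

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
{\em Lower bound.} Let $u\ge0$ have cost less than $\Delta/\sigma^2$, and take $v$ and $w$ from Lemma~\ref{lem:dom}, so that $\frac14\|v\|_2^2<\Delta$. By Lemma~\ref{lem:X}(b), $X[G*u]\le X[w\one]=y\one$. Here $y\ge0$, $y(0)=w(0)$ and $\dot y=-V'(y)+v$ as long as $y\le\xi$. By the Cauchy--Schwarz inequality,
$$
\frac{\nu y(0)^2}{2}\le\frac14\int_{-\infty}^0v^2\,\dd s<\Delta\le\frac{\nu\xi_*^2}{2}.
$$
Thus $y(0)<\xi_*$ and $V(y(0))\le\frac14\int_{-\infty}^0v^2\,\dd s$. By \eqref{eq:lyap}, $V(y)\le\frac14\|v\|_2^2<V(\xi_*)$ for as long as $y\le\xi_*$. So $y$ never reaches $\xi_*$, and no node escapes.

{\em Upper bounds.} Choose $i$ with $C_{ii}=\sigma^2$. Let $s_T=\int_0^T\sum_jG_t(i,j)^2\,\dd t$ and $u_j(t)=\xi G_{T-t}(i,j)/s_T$. Then $X[G*u]_i(T)\ge(G*u)_i(T)=\xi$. The cost is $\xi^2/(4s_T)$, which tends to $\nu\xi^2/(2\sigma^2)$ as $T\to\infty$.

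Next choose a stationary $\pi$ with $\sum_i\pi_i^2=\sigma_\infty^2$. Let $v(t)\ge0$ be the control in \eqref{eq:climb} that carries $y$ from $0$ to $\xi$. Put $u=v\pi/\sigma_\infty^2$ and $x=X[G*u]\ge0$. Since $\pi^\top L=0$, Jensen's inequality shows that $\bar x=\pi^\top x$ satisfies $\dot{\bar x}\ge-\nu\bar x+n(\bar x)+v$. Hence $\|x\|\ge\bar x\ge y$, and some node escapes. The cost is at most $(\Delta+\epsilon)/\sigma_\infty^2$.

{\em Optimality.} For a single node \eqref{eq:barrier} gives $\sigma^2H=\Delta$. For the supremum, take $M$ nodes coupled all-to-all with unit weights, and add a node $0$ whose only edge is a unit input from node $1$. Fix $\beta>0$. Since $G_t(0,0)=\mathrm{e}^{-(\nu+\beta)t}$ we have $\sigma^2\ge\nu/(\nu+\beta)$, so $H$ stays bounded as $M\to\infty$.

The all-to-all part is autonomous and has resting variance at most $(1+\nu/\beta)/M$. Apply the lower bound to it with a threshold $\epsilon<\xi$. For large $M$, non-negative controls of cost at most $H+1$ keep all of its nodes below $\epsilon$. Node $0$ is then dominated by the solution of $\dot y=-V'(y)-\beta y+\beta\epsilon+u_0$. Using \eqref{eq:lyap} for the potential $V(y)+\beta y^2/2-\beta\epsilon y$ gives
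$$
\sigma^2H\ge\frac{\nu}{\nu+\beta}\Big[V(\xi)+\frac{\beta\xi^2}{2}-\beta\epsilon\xi\Big].
$$
The right-hand side tends to $\nu\xi^2/2$ as $\epsilon\to0$ and $\beta\to\infty$.
\end{proof}

As an example, for a unidirectional ring with unit weights $L$ is circulant and
$$
\sigma^2=\frac1N\sum_{j=0}^{N-1}\frac{\nu}{\nu+\beta(1-\cos(2\pi j/N))}\longrightarrow\sqrt{\frac{\nu}{\nu+2\beta}}\qquad\mbox{as }N\to\infty .
$$
The barrier of a long ring therefore grows like $\sqrt\beta$, although there is no potential.

\section{Escape rates for networks of any size}
\label{sec:rate}

Classical large deviation theory relates $H$ to escape probabilities only after the network has been fixed. We now show that the relation is uniform.

\begin{thm}
\label{thm:rate}
Assume \eqref{eq:assume} and let $0<\delta<1$. There are $\epsilon_0,t_0>0$, depending only on $\nu$, $\xi$ and $\delta$, with the following property. For every network, $\beta\ge0$ and $\alpha>0$ such that
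\begin{equation}
\sigma^2\alpha^2\log(2N)\le\epsilon_0 ,
\label{eq:small}
\end{equation}
we have, writing $\Lambda=2H/\alpha^2$,
\begin{equation}
t\,\mathrm{e}^{-(1+\delta)\Lambda}\le\bP(\tau^1\le t)\le t\,\mathrm{e}^{-(1-\delta)\Lambda}\qquad\mbox{for }t_0\le t\le\mathrm{e}^{(1-\delta)\Lambda}.
\label{eq:rate}
\end{equation}
Moreover $T_N^{1|0}\ge\mathrm{e}^{(1-\delta)\Lambda}$, and if $\xi<R_c$ then $T_N^{1|0}\le\mathrm{e}^{(1+\delta)\Lambda}$.
\end{thm}

For all-to-all coupling with unit weights and fixed $\beta>0$ we have $\sigma^2=O(1/N)$, so \eqref{eq:small} holds for any fixed $\alpha$ once $N$ is large. The logarithm in \eqref{eq:small} is needed. For $N\ge\mathrm{e}^{4\Delta/\alpha^2}$ uncoupled nodes, the case $N=1$ of the theorem gives $\bP(\tau^1\le t_0)\to1$ as $\alpha\to0$, and so \eqref{eq:rate} fails.

\subsection{Estimates that do not depend on the network}

We first bound the typical size of the linear response to the noise.

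\begin{lem}
\label{lem:noise}
For $T\ge1$ we have $\bE\|Y\|_{[0,T]}\le c\,\sigma\sqrt{\log(2N)}$, where $c$ depends only on $\nu$ and $T$.
\end{lem}

\begin{proof}
For $J=[a,b]$ put $Y_J=\int_a^bG_{b-s}\,\dd W(s)$. Then $Y(b)=G_{b-a}Y(a)+Y_J$, so $\|Y(b)\|\le\|Y(a)\|+\|Y_J\|$. Let $\mathcal J_l$ be the set of intervals in $[0,T]$ between consecutive multiples of $2^{-l}/N$. Binary expansion and continuity give
$$
\|Y\|_{[0,T]}\le\max_{0\le j\le NT}\|Y(j/N)\|+\sum_{l\ge1}\max_{J\in\mathcal J_l}\|Y_J\| .
$$
The real coordinates of $Y(j/N)$ have variance at most $\sigma^2/(2\nu)$. Those of $Y_J$, for $J\in\mathcal J_l$, have variance at most $2^{-l}/N\le2^{-l}\sigma^2$, and there are at most $2^{l+1}N^2T$ of them. The expected maximum modulus of $m$ centred Gaussian variables of variance at most $s^2$ is at most $s\sqrt{2\log(2m)}$. Summing over $l$ gives the result.
\end{proof}

The next lemma shows that a subcritical fluctuation dies out, and a nearly optimal escape can be completed, within a time that is the same for all networks.

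\begin{lem}
\label{lem:return}
Let $0.9<\theta<1$ and $\rho=\theta(1-\theta)\xi_*/2$. There is $T\ge1$, depending only on $\nu$, $\xi$ and $\theta$, such that the following hold for every network and $\beta\ge0$.
\begin{enumerate}
\item[(a)] If $\|z_0\|\le\rho$ and $u$ has cost less than $\theta^4H$, then $z=X[Gz_0+G*u]$ satisfies $\|z\|_{[0,T]}\le\theta\xi$, and $\|z(s)\|\le2\rho/3$ for some $s\in[1,T]$.
\item[(b)] $H_T\le\theta^{-4}H$.
\end{enumerate}
\end{lem}

\begin{proof}
Choose $\ell\ge1$ and then an integer $m$ so that
$$
\xi\,\mathrm{e}^{-(1-\theta)\nu\ell}\le\rho/3,\qquad \mathrm{e}^{2\ell}\xi\sqrt{2/m}\le\rho/3 .
$$
Set $T=m\ell$ and $H'=\min\{H_T,\nu\xi^2/\sigma^2\}$. By Theorem~\ref{thm:barrier}, $H\le H'$. We prove (a) for all $u$ of cost less than $\theta^4H'$. By Lemma~\ref{lem:X}(b) we may take $z_0\ge0$ and $u\ge0$.

Let $\zeta=Gz_0+G*u$ and write
$$
\frac{\zeta}{\theta}=(1-\theta)\,G\frac{z_0}{\theta(1-\theta)}+\theta\,G*\frac{u}{\theta^2}.
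$$
The control $u/\theta^2$ costs less than $H_T$. By Lemma~\ref{lem:X}(c) and (d), on $[0,T]$ we have
\begin{equation}
X[\zeta/\theta]\le(1-\theta)\xi_*/2+\theta\xi\le\xi ,
\label{eq:inflate}
\end{equation}
and so $z\le\theta\xi$.

One of the $m$ intervals $[a,a+\ell]$ that partition $[0,T]$ carries at most $4\nu\xi^2/(m\sigma^2)$ of $\|u\|_2^2$. Let $\zeta'$ be defined as $\zeta$, but with the control switched off after time $a$. Put $x=X[\zeta']$ and $\hat x=X[\zeta'/\theta]$. Then $x\le\theta\hat x$, and $\hat x\le\xi$ by \eqref{eq:inflate}. On $[a,a+\ell]$ both paths solve $\dot y_i=(g(y_i)-\nu)y_i-\beta(Ly)_i$. Let $\gamma$ be the random walk with generator $-\beta L$ started from $i$. The Feynman--Kac formula gives
$$
y_i(a+\ell)=\mathrm{e}^{-\nu\ell}\,\bE\,\Gamma(y),\qquad \Gamma(y)=y_{\gamma(\ell)}(a)\exp\int_0^\ell g\big(y_{\gamma(s)}(a+\ell-s)\big)\,\dd s .
$$
Since $g(R)/R$ is increasing we have $g(x)\le\theta g(\hat x)$. Also $x\le\hat x\le\xi^{1-\theta}\hat x^\theta$. Hence $\Gamma(x)\le\xi^{1-\theta}\Gamma(\hat x)^\theta$, and Jensen's inequality gives
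$$
x_i(a+\ell)\le\mathrm{e}^{-\nu\ell}\xi^{1-\theta}\big(\mathrm{e}^{\nu\ell}\hat x_i(a+\ell)\big)^\theta\le\xi\,\mathrm{e}^{-(1-\theta)\nu\ell}\le\rho/3 .
$$
The paths $z$ and $x$ agree at time $a$. Restarting there and using Lemma~\ref{lem:X}(a) and \eqref{eq:CS}, they differ at time $a+\ell$ by at most $\mathrm{e}^{2\ell}\xi\sqrt{2/m}\le\rho/3$. This proves (a) with $s=a+\ell$.

Now take a control of any duration, extended by zero, with cost less than $\theta^4H'$. We can apply what we have proved repeatedly, restarting each time at $s$. The threshold is never reached, and so $H\ge\theta^4H'$. Since $H\le\nu\xi^2/(2\sigma^2)$ and $\theta^4>1/2$, this forces $H'=H_T$, which gives (b).
\end{proof}

\subsection{From barriers to escape probabilities}

We use two standard facts about Wiener measure on a bounded time interval. Let $E$ be a closed symmetric set of paths with $\bP(W\in E)\ge1/2$, and let $h$ denote an absolutely continuous path with $h(0)=0$. The Gaussian isoperimetric inequality~\cite{borell} and the Cameron--Martin formula give, respectively,
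\begin{align}
\bP\big(W-h\in E\mbox{ for some $h$ with }\|\dot h\|_2\le s\big)&\ge1-\tfrac12\mathrm{e}^{-s^2/2},\label{eq:iso}\\
\bP(W-h\in E)&\ge\tfrac12\mathrm{e}^{-\|\dot h\|_2^2/2}.\label{eq:cm}
\end{align}
See \cite{ledoux} for both facts and for their use in proving large deviation estimates.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Choose $\theta\in(0.9,1)$ with $\theta^4\ge1-\delta/2$ and $\theta^{-7}\le1+\delta/2$, and take $\rho$ and $T$ from Lemma~\ref{lem:return}. Let $r=\xi$ if $\xi<R_c$ and $r=\rho$ otherwise, so that $\rho\le r<R_c$. Put $\kappa=(\theta^{-1}-1)\xi/2$. Choose $T'\ge0$ with $\mathrm{e}^{2T}r\,\mathrm{e}^{-(\nu-g(r))T'}\le\kappa$, and set $T''=T'+T$.

Integration by parts shows that $Y$ is a continuous linear function of $W$. Hence the paths with
$$
\|\alpha Y\|_{[0,T'']}\le\mathrm{e}^{-2T''}\min(\rho/3,\kappa)
$$
form a closed symmetric set $E$. By Lemma~\ref{lem:noise} it has probability at least $1/2$ if $\epsilon_0$ is small. If $W-h\in E$, then by Lemma~\ref{lem:X}(a) the network stays within $\min(\rho/3,\kappa)$ of the path with control $\alpha\dot h$ up to time $T''$.

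{\em Upper bound.} Let $s_0=0$ and $s_{j+1}=\inf\{t\ge s_j+1:\|z(t)\|\le\rho\}$. Call the cycle $[s_j,s_{j+1}]$ {\em good} if it has length at most $T$ and contains no escape. If $\|\dot h\|_2^2/2<\theta^4\Lambda$ then $\alpha\dot h$ has cost less than $\theta^4H$. Note also that $\theta\xi+\rho/3<\xi$. By \eqref{eq:iso}, Lemma~\ref{lem:return}(a) and the strong Markov property, each cycle that follows good ones fails to be good with probability at most
$$
q=\tfrac12\mathrm{e}^{-\theta^4\Lambda}.
$$
If the first $j$ cycles are good then $\tau^1>s_j\ge j$. Therefore
\begin{equation}
\bP(\tau^1\le t)\le\lceil t\rceil q\le t\,\mathrm{e}^{-\theta^4\Lambda}\qquad\mbox{for all }t\ge1 .
\label{eq:upper}
\end{equation}

{\em Lower bound.} By Lemma~\ref{lem:return}(b) there is a control $u\ge0$ of cost at most $\theta^{-5}H$ with $\|X[G*u]\|_{[0,T]}\ge\xi$. By Lemma~\ref{lem:X}(c), the control $u/\theta$ reaches the level $\xi/\theta=\xi+2\kappa$. Starting from any $z_0$ with $\|z_0\|\le r$, apply no control for time $T'$ and then apply $u/\theta$. By Lemma~\ref{lem:X}(d) and (a), this path reaches $\xi+\kappa$. So \eqref{eq:cm} gives
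\begin{equation}
\bP\big(\tau^1\le T''\mid z(0)=z_0\big)\ge p:=\tfrac12\mathrm{e}^{-\theta^{-7}\Lambda}\qquad\mbox{whenever }\|z_0\|\le r .
\label{eq:attempt}
\end{equation}
Let $M=\lceil T''\rceil$ and $t_0=MT$. For $j\ge0$ consider the event that the first $jM$ cycles are good and $\tau^1\le s_{jM}+T''$. These events are disjoint, because $M$ further good cycles last at least $T''$. The $j$th event implies $\tau^1\le(j+1)t_0$ and has probability at least $(1-jMq)p$. For $t$ as in \eqref{eq:rate} we have $tq\le1/2$, and so
$$
\bP(\tau^1\le t)\ge\lfloor t/t_0\rfloor\,\frac p2\ge\frac{t}{8t_0}\,\mathrm{e}^{-\theta^{-7}\Lambda}.
$$

By Theorem~\ref{thm:barrier} and \eqref{eq:small}, $\Lambda\ge2\Delta\log2/\epsilon_0$. For small $\epsilon_0$ the constant factors can therefore be absorbed in $\mathrm{e}^{\pm\delta\Lambda/2}$, which gives \eqref{eq:rate}. Taking $t=\frac12\mathrm{e}^{\theta^4\Lambda}$ in \eqref{eq:upper} gives $T_N^{1|0}\ge\frac14\mathrm{e}^{\theta^4\Lambda}$. If $\xi<R_c$ then \eqref{eq:attempt} applies to every state below the threshold, so $T_N^{1|0}\le T''/p$. The constants are absorbed in the same way.
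\end{proof}

For a fixed network, the upper bound on the mean extends to $\xi=R_c$ as $\alpha\to0$. Indeed the control $u=-\epsilon z$, applied for unit time, costs at most $N\epsilon^2/4$ and moves any state below the threshold into $\|z\|\le\mathrm{e}^{-\epsilon}R_c$. The argument for \eqref{eq:attempt} then applies with this value of $r$. Hence $\alpha^2\log T_N^{1|0}\to2H$ in this case too.

\section{Sequential escapes for strong coupling}
\label{sec:strong}

As $\beta\to\infty$ the bounds in \eqref{eq:barrier} meet. In this limit we can also treat the later escapes.

\begin{thm}
\label{thm:strong}
Assume \eqref{eq:assume} and fix a network. For every $\beta\ge0$,
\begin{equation}
\Delta=H(0)\le H(\beta)\le\lim_{\beta'\to\infty}H(\beta')=\frac{\Delta}{\sigma_\infty^2}.
\label{eq:extremes}
\end{equation}
Moreover, for $k=1$, and for every $1\le k\le N$ if there is only one root component,
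$$
\lim_{\beta\to\infty}\ \limsup_{\alpha\to0}\left|\alpha^2\log T_N^{k|0}-\frac{2\Delta}{\sigma_\infty^2}\right|=0 .
$$
\end{thm}

\begin{proof}
Uncoupled nodes have $H(0)=\Delta$, and the rest of \eqref{eq:extremes} follows from Theorem~\ref{thm:barrier} and Proposition~\ref{prop:sigma}. Since $\tau^k\ge\tau^1$, Theorem~\ref{thm:rate} gives the lower bound on $T_N^{k|0}$.

A root component evolves autonomously, so for the upper bound with $k=1$ we may restrict to one that attains $\sigma_\infty$. It therefore suffices to bound $T_N^{N|0}$ when there is a single root component. In that case $P_t=\Pi+O(\mathrm{e}^{-ct})$ for some $c>0$, where $\Pi=\one\pi^\top$. We return to the unmodified nonlinearity $n_0(z)=2z|z|^2-z|z|^4$.

Coupling cannot increase the modulus of a node whose modulus is largest. On the event $\|\alpha Y\|_{[0,1]}\le1$, the function $\|z-\alpha Y\|$ therefore has upper derivative at most $c'-\frac12\|z-\alpha Y\|^5$ on $[0,1]$, for a constant $c'$. So there is a constant $B$ such that, for small $\alpha$ and from any initial state, $\|z(1)\|\le B$ with probability at least $1/2$.

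Now start from $\|z_0\|\le B$, and fix $0<\epsilon<1-\xi$. Let $y\in\bC$ solve $\dot y=f(y)+v$ with $y(0)=\pi^\top z_0$. Take $v=0$ up to time $1$, and then apply the control of \eqref{eq:climb} radially until $|y|\ge\xi+\epsilon$. This happens at a time $s\in[1,1+1/\epsilon]$, with $|v|\le3$ and $\frac14\|v\|_2^2\le\Delta+2\epsilon$. Let $z$ be the path of the network with control $u=v\pi/\sigma_\infty^2$. Since $\Pi u=v\one$,
$$
z(t)-y(t)\one=\mathrm{e}^{-\nu t}(P_{\beta t}-\Pi)z_0+\int_0^t\mathrm{e}^{-\nu t'}(P_{\beta t'}-\Pi)u(t-t')\,\dd t'+\big(G*[n_0(z)-n_0(y\one)]\big)(t).
$$
The first two terms are $O(\mathrm{e}^{-c\beta t}+1/\beta)$. Considering a node of largest modulus again shows that $z$ and $y$ are bounded independently of $\beta$. Gronwall's inequality then gives $\|z(s)-y(s)\one\|=O(1/\beta)$, uniformly in $z_0$. For large $\beta$, every node thus has $|z_i(s)|\ge\xi+\epsilon/2$.

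Fix such a $\beta$. The drift is locally Lipschitz, so \eqref{eq:cm} applies as it did for \eqref{eq:attempt}. For small $\alpha$ and from any state, all nodes exceed $\xi$ within time $2+1/\epsilon$ with probability at least $\frac14\exp[-2(\Delta+2\epsilon)/(\sigma_\infty\alpha)^2]$. The Markov property gives $\limsup_{\alpha\to0}\alpha^2\log T_N^{N|0}\le2(\Delta+2\epsilon)/\sigma_\infty^2$, and $\epsilon$ was arbitrary.
\end{proof}

To exponential order, a strongly coupled network therefore makes its first escape like one node with noise amplitude $\sigma_\infty\alpha$. This depends only on the first transitive component, as observed in \cite{benj12}. The factor $\sum_i\pi_i^2$ appears in the linear theory of collective fluctuations of Masuda, Kawamura and Kori~\cite{mkk10}. Ishii and Kori~\cite{ik26} derived a corresponding law for escape times within the annealed approximation, where $\pi$ is the normalised out-degree.

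The number $\sigma_\infty^{-2}$ lies between $1$ and $N$. It equals $N$ exactly when the uniform vector is the only stationary one. This means that the network is strongly connected and balanced, that is, $\sum_jA_{ji}=\sum_jA_{ij}$ for all $i$. It equals $1$ exactly when some node has no input, and then $H=\Delta$ for every $\beta$. This includes the unidirectional pair of \cite{cta18}, for which we also have $S(t)^2\le\bP(\tau^1>t)\le S(t)$ at all noise amplitudes. For the two strongly connected unbalanced graphs on three nodes with unit weights, $\pi$ is proportional to $(1,1,2)$ and $(1,2,3)$, and the limiting barriers are $8\Delta/3$ and $18\Delta/7$.

\section{Discussion}
\label{sec:discuss}

For identical nodes, diffusive coupling and thresholds satisfying \eqref{eq:assume}, we have shown that no network makes its first escape sooner than the uncoupled one. The two limits computed for a pair of nodes in \cite{cta18} are, at the level of barriers, the extremes for every directed network. Between them the barrier is determined to within optimal constants by $\sigma^2$. In the model, therefore, the small fluctuations of the quiescent state fix the exponent of the first escape rate to within a known factor when \eqref{eq:small} holds, with no further knowledge of the edges.

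Several questions remain. We have not proved that $H$ or $T_N^{1|0}$ is monotonic in $\beta$. Our results give only that $H(\beta')\ge(2\Delta/\nu\xi^2)H(\beta)$ for $\beta'>\beta$, together with \eqref{eq:extremes}. For $\xi>R_c$ and intermediate coupling we have two-sided bounds on the escape rate but only a lower bound on the mean. This is because we have not excluded rarely visited attractors with unequal phases below the threshold. We also give no prefactors.

Finally, a node that escapes may be pulled back by its neighbours, so the first escape need not start a cascade. Our lower bounds on $\tau^1$ apply to every $\tau^k$, but for later escapes they need not be sharp outside the setting of Theorem~\ref{thm:strong}. These escapes involve amplitudes at which the drift is no longer convex, and finding their exponents on large networks will need other methods.

\end{document}
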